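\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dK}{\bar d}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{A Block-Time Threshold for the Geographic Decentralization\\ of Concurrent Proposers under Uncertain Turnout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babel, Milionis, and Xue showed that when concurrent proposers also attest, co-location is an equilibrium in every metric space and the only pure equilibrium on a line.
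We study their game on a convex planar region or the sphere, with a bounded user density and one further change: the quorum radius is averaged over an uncertain turnout of attesters.
For a large number $n$ of validators and block time $\Delta$, we prove that equilibria are all or nothing.
Either a ball of radius $O(\Delta)$ holds two thirds of the validators in expectation, or users are served from an average distance of $O(\Delta+n^{-1/2})$.
If turnout is spread, evenly up to constant factors, over the whole range of tolerated faults, there is a threshold at $\Delta=\Theta(n^{-1/2})$.
Above it, co-location is an equilibrium.
Below it, only the decentralized alternative remains, without location rewards or role separation.
The classification covers all pure and all symmetric equilibria for every $\Delta\ge0$, and all Nash equilibria once $\Delta$ exceeds a constant times $(\log n)/n$.
\end{abstract}

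\section{Introduction}

A blockchain whose validators share one region also shares that region's outages and regulators.
Protocols with multiple concurrent proposers (MCP) have been expected to help, since proposers who compete for transactions have a reason to move toward users.

Babel, Milionis, and Xue \cite{BMX} identified the flaw in this expectation.
A transaction must travel from the user to a proposer and then to a quorum of attesters.
If a quorum sits at one point, a remote proposer can only lengthen the trip.
Co-location is therefore an equilibrium in every metric space, and they prove that on a line it is the only pure one.
They conclude that MCP by itself is unlikely to spread validators out.

Their analysis leaves out two features of the systems that motivate it.
The surface of the Earth has two dimensions, and quorums are used because an unknown number of attesters may fail to respond.
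A designer would like to know how these features affect the whole set of equilibria, since one dispersed equilibrium guarantees nothing while concentrated ones remain.

\begin{question}
Which validator geographies can be equilibria in a two-dimensional world?
\end{question}
\begin{question}
Can competition for users alone rule out the concentrated ones?
\end{question}

We answer both questions for large validator sets under uncertain turnout.

\begin{theorem}[Informal]
Let many validators compete on a convex planar region or the sphere, with a bounded user density and uncertain turnout.
Each pure or symmetric equilibrium either has a hub of radius $O(\Delta)$ or serves users locally.
If the uncertainty covers the full range of tolerated faults, co-location is an equilibrium when $\Delta\sqrt n$ is large, and hubs are impossible when $\Delta\sqrt n$ is small.
\end{theorem}

\subsection{Model}

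We keep the users, tie-breaking, and payoffs of the basic model in \cite{BMX}.
Validators both propose and attest, and there are no preconfirmations or faster connections.
The case $\Delta=0$ describes sophisticated users, who pick the fastest proposer whatever the block time.

In \cite{BMX}, a proposer's quorum radius is her distance to her $m$-th nearest validator, where $m$ is the quorum size.
When some attesters are silent she must reach further, to a random rank, and we use the expected distance.
We call turnout \emph{uncertain} if this rank is spread over a linear number of values, and \emph{fully uncertain} if it is spread over all of $m,\dots,n$.
Both conditions can hold with an arbitrarily small expected fraction of silent attesters.

\subsection{Results}

Theorem~\ref{thm:dichotomy} shows that, under uncertain turnout, nothing lies between a single hub and local service.
For large $n$ and small $\Delta$, validators cannot settle in a few small clusters, or in one cluster that is small relative to the market but much wider than $\Delta$.
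In a symmetric equilibrium without a hub, the validator distribution is within $O(\Delta+n^{-1/2})$ of the user distribution.

Theorem~\ref{thm:threshold} determines, up to a constant factor, when the hub disappears under fully uncertain turnout.
The critical block time is of order $n^{-1/2}$, the latency between neighbors when $n$ validators are spread over the market.
Below it, users are served from average distance $O(n^{-1/2})$, and no placement of $n$ validators improves on this order.

Both theorems cover pure and symmetric equilibria for all $\Delta\ge 0$, and symmetric equilibria always exist.
They cover every Nash equilibrium when $\Delta$ is at least a constant times $(\log n)/n$, a range that includes the threshold.
We do not classify asymmetric mixed equilibria for smaller $\Delta$, nor the equilibria of the fault-free game.

\subsection{Practical Takeaways}

Our results separate two kinds of order flow.
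When users race on latency ($\Delta=0$), competition in our fully uncertain model is enough to spread out a large validator set.
When users care only about which block includes them, and blocks are long compared with the latency between neighbors, the warning of \cite{BMX} stands.
Adding validators then makes the decentralized outcome finer, but it also shortens the block time needed to exclude co-location.

These are asymptotic statements.
Our constants are not optimized, and they worsen as turnout becomes more predictable.
Like \cite{BMX}, we identify latency with distance and assume that validators do not delay votes on purpose.

\subsection{Related Work}

\subsubsection{Hotelling Spatial Competition}

That many competing firms mimic their consumers is a classical theme.
Osborne and Pitchik \cite{OP} study it on the line, N\'u\~nez and Scarsini \cite{NS} over finitely many sites, and Frongillo et al.\ \cite{FHMT} for general proximity functions with finitely many ideal positions.
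In these games a location's appeal does not depend on the other firms.
Here it does, which is why a hub can sustain itself.
Our proofs use the familiar deviation of joining a rival \cite{EL}, and our existence proof for $\Delta=0$ is a limiting argument in the style of \cite{DM,Simon}.

\subsubsection{Geographic Decentralization}

The closest work is \cite{BMX}.
We take from it the model, the description of winners by a uniform slack, and the idea of testing an equilibrium by moving its poorest validator.
That paper also bounds the distance from a user to her nearest validator when there are preconfirmations or faster connections.
Those bounds give nothing in the basic model, and they do not limit how many validators share a hub.

Yang et al.\ \cite{YOWZ} study co-location under a single proposer.
\"Oz et al.\ \cite{Oz} study region choice by concurrent builders without the leg to a quorum.
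Moallemi et al.\ \cite{MPRS} show that concurrent proposers can separate in order to earn rents on exclusive information.
Attesters enter their model through a given deadline, whereas here the quorum moves with the players.

\section{Model}

The market $K$ is either a compact convex subset of $\mathbb R^2$ with nonempty interior, or the unit sphere.
The latency $d$ is the Euclidean or great-circle distance, and $\dK$ is the diameter of $K$.
Users follow a probability measure $\nu$ with a bounded density with respect to area.
We do not require full support.
There are $n\ge4$ validators at $p\in K^n$, and the quorum size is $m=\lfloor 2n/3\rfloor+1$.

\subsection{Uncertain Turnout}

Let $d_{(1)}(x,p)\le\dots\le d_{(n)}(x,p)$ be the sorted distances from $x$ to the validators.
Let $w_j$ be the probability that a proposer completes her quorum at her $j$-th nearest validator, so $\sum_j w_j=1$ and $w_j=0$ for $j<m$.
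The quorum radius at $x$ and the time to inclusion through validator $i$ are
\[
 D_p(x)=\sum_{j=m}^n w_j\,d_{(j)}(x,p),
 \qquad
 L_i(u,p)=d(u,p_i)+D_p(p_i).
\]
The model of \cite{BMX} has $w_m=1$.

\begin{definition}
Let $2/3\le a<a+\eta\le1$.
Turnout is \emph{$(a,\eta)$-uncertain} if $w_j\le 1/(\eta n)$ for all $j$ and $w_j\ge\eta/n$ whenever $an<j\le(a+\eta)n$.
It is \emph{fully $\eta$-uncertain} if $\eta/n\le w_j\le1/(\eta n)$ whenever $m\le j\le n$.
\end{definition}

Full $\eta$-uncertainty implies $(a,\min\{\eta,1-a\})$-uncertainty for every $a\in[2/3,1)$.

For example, draw an availability $q$ from a density $g$ on $[0,1]$.
Let each attestation be cast independently with probability $q$, and condition on at least $m$ being cast.
For $m\le j\le n$, the weight $w_j$ is proportional to
\[
 \int_0^1\binom{j-1}{m-1}q^m(1-q)^{j-m}g(q)\,\mathrm dq=\frac{m}{j(j+1)}\,\EE g(B_j),
 \qquad B_j\sim\mathrm{Beta}(m+1,j-m+1).
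\]
If $g$ lies between two positive constants, turnout is fully uncertain, even if nearly all of the mass of $g$ is close to $1$.
If $g$ is uniform on $[1-\varepsilon,1]$, turnout is $(2/3,\eta)$-uncertain for some $\eta=\eta(\varepsilon)$ and all large $n$, because $B_j$ concentrates at $m/j$.

\subsection{Users}

When $\Delta>0$, a transaction leaves $u$ at a uniform time $\tau\in[0,\Delta)$.
Its \emph{winners} are the validators who minimize the block number $\lceil (L_i(u,p)+\tau)/\Delta\rceil$.
When $\Delta=0$, the winners minimize $L_i(u,p)$.
One winner, chosen uniformly, serves the transaction.
A validator's payoff is her \emph{share}, the probability that she serves a transaction from a user drawn from $\nu$.

\subsection{Equilibrium}

An equilibrium is a Nash equilibrium $(\sigma_1,\dots,\sigma_n)$ in mixed strategies.
It is symmetric if the $\sigma_i$ coincide.
We write $\lambda=\frac1n\sum_i\sigma_i$ for the validator distribution, $U\sim\nu$ for the origin of a random transaction, and $Y$ for the location of the validator who serves it.

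Throughout, $c,C,C_0,n_0,\dots$ are positive constants that depend only on $K$, the density bound, $a$, and $\eta$.
Unnumbered constants may change between uses.

\begin{definition}
An equilibrium is \emph{admissible} if it is pure, or symmetric, or if $\Delta\ge C_0(\log n)/n$.
The constant $C_0$ is fixed in Lemma~\ref{lem:floor}.
\end{definition}

\section{Results}

This section states the two theorems and explains their proofs.
The appendices contain the details.

\subsection{Distant Service Requires Alignment}

Define the \emph{defect} of $y$ for a user at $u$ by
\[
 \delta_p(u,y)=d(u,y)+D_p(y)-D_p(u).
\]
This is the time she loses by routing through $y$ instead of contacting a quorum herself.
She prefers validators of small defect.
In the fault-free game, the defect can vanish because a single pivotal attester lies directly behind $y$.
Under uncertain turnout, a defect much smaller than $d(u,y)$ requires a constant fraction of all validators to lie almost directly behind $y$.
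Such alignment is common on a line.
On a surface, two separated validators are aligned with only a thin strip of users.

\subsection{All or Nothing}

\begin{theorem}\label{thm:dichotomy}
Suppose turnout is $(a,\eta)$-uncertain.
There are $C_1,n_0$ such that for all $n\ge n_0$ and $\Delta\ge0$, every admissible equilibrium satisfies at least one of the following.
\begin{itemize}
 \item[\textup{(H)}] Some ball of radius at most $C_1\Delta$ has $\lambda$-mass at least $a$.
 \item[\textup{(D)}] $\EE\,d(U,Y)\le C_1(\Delta+n^{-1/2})$.
\end{itemize}
\end{theorem}

Alternative (D) controls where the validators are, and not only whether each user has one nearby.
Lemma~\ref{lem:floor} gives $\lambda(A)\le\beta\,\PP(Y\in A)$ for every Borel set $A$, where $\beta=1$ for symmetric equilibria, $\beta=2$ for pure ones, and $\beta=8$ for other admissible ones.
If $A^t$ is the $t$-neighborhood of $A$, then (D) and Markov's inequality give
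\[
 \lambda(A)\le\beta\left(\nu(A^t)+C_1(\Delta+n^{-1/2})/t\right)\qquad\text{for all }t>0.
\]
So a region with few users in and around it has few validators.
In a symmetric equilibrium $Y$ has law $\lambda$, and (D) bounds the Wasserstein distance $W_1(\lambda,\nu)$.

The proof works at the radius $r$ of the smallest ball of mass $a$, however small it is.
If $r\gg\Delta$, a validator who serves distant users would be undercut unless the alignment above holds.
A cluster much smaller than $r$ has this alignment for few users, so it cannot pay its members.
Once such clusters are excluded, alignment is rare everywhere, and the validators in the ball serve only nearby users.
This is sustainable only if the ball covers a constant fraction of the users.

\subsection{The Block-Time Threshold}

\begin{theorem}\label{thm:threshold}
Suppose turnout is fully $\eta$-uncertain.
There are $c_1,C_1,n_0$ such that the following hold for all $n\ge n_0$.
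\begin{enumerate}
 \item If $0\le\Delta\le c_1/\sqrt n$, every admissible equilibrium satisfies \textup{(D)}.
 \item If $\Delta\ge C_1/\sqrt n$, co-location at any point is an equilibrium.
 \item If $0\le \Delta\le c_1$, some symmetric equilibrium satisfies \textup{(D)}.
\end{enumerate}
\end{theorem}

Thus both outcomes occur when $C_1/\sqrt n\le\Delta\le c_1$.
The rate in part 1 is optimal, since $n$ balls of radius $c/\sqrt n$ cover at most half of the users.

To see where the threshold comes from, let one validator move far from a co-located group.
With probability of order $1/n$ the group needs her vote, which raises its quorum radius by order $1/n$.
This resembles a very slightly faster connection in \cite{BMX}.
A user at angle $\theta$ behind her takes a detour of order $\theta^2$, so she leads on a wedge of mass $n^{-1/2}$.
She gains about $n^{-1/2}\min\{1,1/(n\Delta)\}$ and risks a share of $1/n$.

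This calculation concerns exact co-location only.
A hub could be shielded by a thin halo of validators, spread over many scales, who take the deviator's wedge.
The main step of the proof shows that such a halo would earn more than its size allows.

\section*{AI Usage}

This paper, including its proofs, was written by an AI system.

\appendix

\section{Some Structural Lemmas}

\subsection{Geometry}

A \emph{line} is a straight line or a great circle.
A \emph{strip of width $t$} is the set of points within distance $t$ of a line.
Balls $B(z,t)$ are closed and centered in $K$.
A ball of radius $t$ has $\nu$-mass at most $Ct^2$, and a strip of width $t$ has $\nu$-mass at most $Ct$.
A ball of radius $t\le\dK$ meets $K$ in area at least $ct^2$.

The \emph{detour} through $y$ is
\[
 \ex(x,y,z)=d(x,y)+d(y,z)-d(x,z)\in\big[0,\,2\min\{d(x,y),d(y,z)\}\big].
\]
Let $\sep(y,z)=d(y,z)$ in the plane and $\sep(y,z)=\min\{d(y,z),d(y,-z)\}$ on the sphere.
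It satisfies the triangle inequality.

\begin{lemma}\label{lem:geometry}
The following hold for all $\varepsilon,\theta>0$.
\begin{itemize}
 \item[\textup{(G1)}] If $\sep(y,z)>0$, the union of all lines that pass within $\varepsilon\sep(y,z)$ of both $y$ and $z$ has $\nu$-mass at most $C\varepsilon$.
 \item[\textup{(G2)}] If a shortest path from $x$ to $y$, followed by one from $y$ to $z$, turns by angle $\varphi$ at $y$, then $\ex(x,y,z)\ge c\min\{d(x,y),d(y,z)\}\varphi^2$.
 \item[\textup{(G3)}] If $y\ne z$, then $\nu\{u:\ex(u,y,z)\le\theta^2d(y,z)\}\le C\theta$.
 \item[\textup{(G4)}] If $d(u,x)\le d(u,z)/2$ and shortest paths from $u$ to $x$ and $z$ make angle $\varphi$, then $\ex(u,x,z)\le d(u,x)\varphi^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (G1) we may assume $\varepsilon\le 1$.
In the plane, such a line passes within $C\varepsilon$ of $y$, and the sine of its angle with the line $yz$ is at most $2\varepsilon$.
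On the sphere, write $z=y\cos d(y,z)+e\sin d(y,z)$ with $e\perp y$ a unit vector.
Since $\sin d(y,z)\ge\frac2\pi\sep(y,z)$, the unit normal of the line has inner product at most $C\varepsilon$ in absolute value with both $y$ and $e$.
In both cases the part of the line in $K$ lies in a strip of width $C\varepsilon$ about the line $yz$.

If shortest paths of lengths $s,t$ leave a point at angle $\psi$, their ends are at distance at most $(s^2+t^2-2st\cos\psi)^{1/2}$.
On the sphere this holds because the exponential map is $1$-Lipschitz.
Taking $\psi=\pi-\varphi$ gives $\ex\ge st(1-\cos\varphi)/(s+t)$, which implies (G2).
Taking $\psi=\varphi$ and $s\le t/2$ bounds the distance by $t-s+s\varphi^2$, which is (G4).

For (G3), fix a shortest path from $y$ to $z$.
Since $\min\{d(u,y),d(y,z)\}\ge d(u,y)d(y,z)/\dK$, (G2) gives $d(u,y)\varphi^2\le C\theta^2$, and hence $d(u,y)\varphi\le C\theta$.
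So $u$ lies in a fixed strip of width $C\theta$.
\end{proof}

\subsection{Quorum Radius}

The function $D_p$ is $1$-Lipschitz, so defects are nonnegative.
They add along shortest paths, and $L_i(u,p)=D_p(u)+\delta_p(u,p_i)$.

\begin{lemma}\label{lem:radius}
Suppose $w_j\le1/(\eta n)$ for all $j$.
\begin{itemize}
 \item[\textup{(R1)}] Moving a validator to $x$ does not increase the quorum radius at $x$.
 \item[\textup{(R2)}] Moving a validator by distance $t$ changes the quorum radius at any point by at most $t/(\eta n)$.
 \item[\textup{(R3)}] Fix $x,y$. Let $f_j=d(x,p_j)$ and $F_j=d(x,y)+d(y,p_j)$, and sort each list increasingly. Then $F_{(j)}\ge f_{(j)}$ for all $j$, and
 \[
  \delta_p(x,y)=\sum_j w_j\big(F_{(j)}-f_{(j)}\big)\le\frac1{\eta n}\sum_j\ex(x,y,p_j).
 \]
\end{itemize}
\end{lemma}

\begin{proof}
Raising one entry of a list weakly raises every order statistic, and it raises their sum by the same amount.
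All three claims follow, using $F_j-f_j=\ex(x,y,p_j)\ge0$ for the last.
\end{proof}

\subsection{Shares and Concentration}

Let $\Delta>0$, and take any list of latencies with minimum $L^*$.
As observed in \cite{BMX}, the \emph{slack} $t=\Delta\lceil(L^*+\tau)/\Delta\rceil-L^*-\tau$ is uniform on $[0,\Delta)$, and the winners are the validators with latency at most $L^*+t$.
So shares averaged over $\tau$ depend only on latency differences.
For every $\Delta\ge0$, a winner has latency at most $L^*+\Delta$.
A validator who leads all others by at least $g>0$ is the sole winner with probability at least $\min\{1,g/\Delta\}$.
Here and below, a positive number divided by $\Delta=0$ is infinite.

Let $N(A)$ be the number of validators in $A$.
Let $\cE$ be the event that $|N(A)-n\lambda(A)|\le n^{2/3}$ for every ball and every strip $A$.
These sets form a class of finite VC dimension.
The Vapnik--Chervonenkis inequality \cite{VC} bounds the probability of a uniform deviation above $\varepsilon n$ by $Cn^{C}e^{-c\varepsilon^2n}$.
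Its symmetrization proof needs the $p_j$ to be independent but not identically distributed.
Hence $\PP(\cE^c)\le C/n$.

\section{Equilibrium Earnings}

Fix an equilibrium, and assume $w_j\le1/(\eta n)$ for all $j$.
Let $v_j$ be validator $j$'s expected share and let $v=\min_jv_j\le1/n$.
For a Borel set $A$, define the lead of the validators in $A$ by
\[
 \gap_A(u,p)=\min_{j:\,p_j\notin A}L_j(u,p)-\min_jL_j(u,p),
\]
where $\min\varnothing=\infty$.
The next lemma says that a region with few validators cannot hold a large lead.

\begin{lemma}\label{lem:lead}
For every Borel set $A$,
\[
 \EE\min\{\Delta,\gap_A(U,p)\}\le4nv\Delta\,\lambda(A)+\frac Cn\big(1+\log(1+n\lambda(A))\big).
\]
\end{lemma}

\begin{proof}
The case $\Delta=0$ is trivial, so let $\Delta>0$.
Let $i$ be a validator with $v_i=v$, fix $j\ne i$, and put $\zeta=2\dK/(\eta n)$.
Let $D^\circ$ be the quorum radius when $i$ and $j$ are both moved to a fixed point of $K$.
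It does not depend on $p_i$ or $p_j$.
By (R2) it is within $\zeta$ of the true radius wherever $i$ and $j$ are.
Put $L^\circ(x)=d(U,x)+D^\circ(x)$.

Let $S^t(x)$ be the share of the transaction $(U,\tau)$ that a proposer with latency $L^\circ(x)+t$ receives against only the validators $k\ne i,j$, with latencies $L^\circ(p_k)-t$.
By monotonicity, if $i$ or $j$ is at $x$ and faces only these rivals at the true latencies, she receives at least $S^\zeta(x)$.

Let $i$ deviate to an independent draw from $\sigma_j$.
Then $i$ and $j$ together receive at least $S^\zeta(p_j)$, and their expected shares are equal.
Hence $\EE S^\zeta(p_j)\le2v$.

Now let $i$ deviate to a fixed point $x$.
If $j$ makes a strictly earlier block than $i$, then $L^\circ(p_j)\le L^\circ(x)+2\zeta$, so $S^{3\zeta}(x)\le S^\zeta(p_j)$.
Otherwise the presence of $j$ at most halves the share of $i$, which is then at least $S^{3\zeta}(x)/2$.
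Taking expectations gives $\EE S^{3\zeta}(x)\le4v$ for every $x$.
Since $S^{3\zeta}(\cdot)$ is independent of $p_j$,
\[
 \EE\big[S^{3\zeta}(p_j)\1(p_j\in A)\big]\le4v\,\sigma_j(A).
\]

Let $H_j$ be the share of $j$ at $U$ in the true configuration, averaged over $\tau$, if her latency alone is raised by $\xi=8\zeta$.
This is equivalent to raising hers by $4\zeta$ and lowering all others by $4\zeta$, so $H_j\le\EE_\tau S^{3\zeta}(p_j)$.
The analogous quantity $H_i$ is at most the true share of $i$, whose expectation given $p_i$ is at most $v$.
Therefore
\begin{equation}\label{eq:handicap}
 \EE\sum_{j:\,p_j\in A}H_j\le4nv\,\lambda(A).
\end{equation}

Fix $(U,p)$, let $g=\min\{\Delta,\gap_A\}$, and let $Q(t)=|\{j:L_j\le L^*+t\}|$.
For $0\le t<g$, all validators counted by $Q(t)$ lie in $A$.
At slack $t$, each of the $Q(t-\xi)$ fastest validators would still receive at least $1/Q(t)$ after being slowed by $\xi$.
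If $g>\xi$, the inequality $z\ge1+\log z$ gives
\[
 \Delta\sum_{j:\,p_j\in A}H_j\ge\int_\xi^g\frac{Q(t-\xi)}{Q(t)}\,\mathrm dt
 \ge g-\xi-\int_\xi^g\log\frac{Q(t)}{Q(t-\xi)}\,\mathrm dt
 \ge g-\xi-\xi\log(1+N(A)),
\]
because the last integral telescopes.
The resulting bound is trivial if $g\le\xi$.
Take expectations and apply \eqref{eq:handicap} and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:floor}
For a suitable $C_0$, every admissible equilibrium has $v\ge1/(\beta n)$ and $\PP(Y\in A)\ge\lambda(A)/\beta$ for all Borel $A$.
Here $\beta=1$ if it is symmetric, $\beta=2$ if it is pure, and $\beta=8$ otherwise.
\end{lemma}

\begin{proof}
Validator $j$ earns $v_j$ at $\sigma_j$-almost every location, so $\PP(Y\in A)=\sum_jv_j\sigma_j(A)$.
It therefore suffices to bound $v$.
The symmetric case is immediate.

If $\Delta\ge C_0(\log n)/n$, Lemma~\ref{lem:lead} with $A=K$ gives $\Delta\le4nv\Delta+\Delta/2$ for large $C_0$.
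Hence $v\ge1/(8n)$.

If the equilibrium $p$ is pure, let $v_i=v$ and put $G(x)=D_{(x,p_{-i})}(x)$.
Let the validators $k\ne i$ compete among themselves with latencies $d(u,p_k)+G(p_k)$.
One of them, say $j$, has share at least $1/n$.
If $i$ moves to $p_j$ in the true game, both have radius $G(p_j)$, and every other $k$ has radius at least $G(p_k)$ by (R1).
So $i$ and $j$ evenly split a share of at least $1/n$.
\end{proof}

\section{All or Nothing}

Fix an admissible equilibrium under $(a,\eta)$-uncertain turnout.
Let $B(h,r)$ be a ball of least radius among those with $\lambda$-mass at least $a$.
It exists by compactness.
If $r=0$ then (H) holds, so assume $r>0$.
It suffices to prove (D) whenever $n$ and $r/\Delta$ exceed suitable constants.

\subsection{Proof Overview}

Lemma~\ref{lem:local} shows that moving a winner slightly toward her user saves little time.
Lemma~\ref{lem:align} shows that this forces many validators onto the line through the two.
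We then count incidences between lines and validators using (G1).

\begin{lemma}\label{lem:local}
Let $t>0$, $0<\varepsilon\le1$, and $\lambda(B(z,t))\ge b\ge2n^{-1/3}$.
With probability at least $1-C/(bn\varepsilon^2)$, the event $\cE$ occurs and the following holds.
If $Y\in B(z,t)$, then every $x$ on a shortest path from $Y$ to $U$ with $d(x,Y)\le t$ satisfies
\[
 \delta_p(x,Y)\le\varepsilon t+2\Delta+Ct/n.
\]
\end{lemma}

\begin{proof}
For $x'\in B(z,2t)$, let
\[
 W(x')=\Big\{u:\min_jL_j(u,p)>d(u,x')+D_p(x')+\Delta+\tfrac{3t}{\eta n}\Big\}.
\]
By (R1) and (R2), a validator in $B(z,t)$ who moves to $x'$ takes every transaction from $W(x')$.
Hence $\EE[\1(p_i\in B(z,t))\,\nu(W(x'))]\le v_i$.
Summing over $i$ gives $\EE[N(B(z,t))\,\nu(W(x'))]\le1$.
On $\cE$ we have $N(B(z,t))\ge bn/2$, so $\PP(\cE,\ U\in W(x'))\le2/(bn)$.

Take a union bound over an $(\varepsilon t/2)$-net of $B(z,2t)\cap K$ with at most $C/\varepsilon^2$ points.
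The map $x\mapsto d(U,x)+D_p(x)$ is $2$-Lipschitz, and a winner is within $\Delta$ of the minimum latency.
So with the stated probability, every $x\in B(z,2t)\cap K$ satisfies
\[
 d(U,Y)+D_p(Y)-d(U,x)-D_p(x)\le\varepsilon t+2\Delta+Ct/n.
\]
For $x$ on the path, the left side equals $\delta_p(x,Y)$.
\end{proof}

\begin{lemma}\label{lem:align}
Let $\gamma=\eta/8$.
There is a constant $\theta_0>0$ such that the following holds on $\cE$ for large $n$.
Suppose $0<\ell=d(x,y)\le r/2$ and $\delta_p(x,y)\le\theta^2\ell$ with $0<\theta\le\theta_0$.
Then at least $\gamma n$ validators have a location $z$ that satisfies $\sep(y,z)\ge\ell/2$ and lies within $C\theta\sep(y,z)$ of the line $xy$.
\end{lemma}

We call these validators \emph{aligned}.

\begin{proof}
Use the notation of (R3).
Let $j_0=\lceil(a+\eta/2)n\rceil$ and $k=\lfloor\eta n/3\rfloor\ge2\gamma n$.
For large $n$, each of the ranks $j_0+1,\dots,j_0+k$ has weight at least $\eta/n$.
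Discard the $j_0$ validators nearest to $x$.
Among the rest, let $T$ consist of the $k$ with the smallest $F_j$.

The $l$-th smallest remaining value of $F$ is at most $F_{(j_0+l)}$.
The $l$-th smallest remaining value of $f$ equals $f_{(j_0+l)}$.
Therefore
\[
 \delta_p(x,y)\ge\frac\eta n\sum_{l=1}^k\big(F_{(j_0+l)}-f_{(j_0+l)}\big)\ge\frac\eta n\sum_{j\in T}\ex(x,y,p_j).
\]
So at least half of $T$ have a location $z$ with $\ex(x,y,z)\le C\theta^2\ell$.

On $\cE$, every ball of radius less than $r$ holds at most $an+n^{2/3}\le j_0$ validators.
Hence $d(x,z)\ge r$ and $d(y,z)\ge\ell$.
On the sphere we also have $\pi-d(y,z)\ge\ell-\ex(x,y,z)\ge\ell/2$ if $\theta_0$ is small.
By (G2), the turning angle at $y$ is at most $C\theta$.
Rotating $z$ about $y$ through this angle puts it on the line $xy$ and moves it by at most $C\theta\sep(y,z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

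We repeatedly use the independence of $U$ and $p$, together with the following form of Markov's inequality.
If each set in a finite family has $\nu$-mass at most $\varepsilon$, then the users who lie in at least a fraction $b$ of the sets have mass at most $\varepsilon/b$.

\paragraph{Step 1: there are no small clusters.}
\emph{For every $b\in(0,1)$ there is $s=s(b)>0$ such that, if $n$ and $r/\Delta$ are large enough, every ball of radius $sr$ has $\lambda$-mass less than $b$.}

Let $\theta\le\min\{1/4,\theta_0/2\}$, $s=\theta^2$, and $\ell=\theta r$.
Suppose that $\lambda(B(z_0,sr))\ge b$.
By Lemma~\ref{lem:floor}, $Y\in B(z_0,sr)$ with probability at least $b/8$.
Discard the event $d(U,z_0)\le2\ell$, which has probability at most $C\theta^2$.
Also discard the exceptional event of Lemma~\ref{lem:local} for $B(z_0,\ell)$ and $\varepsilon=\theta^2$.

On what remains, let $x$ be the point at distance $\ell$ from $Y$ toward $U$.
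For large $n$ and $r/\Delta$ we have $\delta_p(x,Y)\le4\theta^2\ell$, so there are $\gamma n$ aligned validators.
Since $d(Y,z_0)\le\theta\ell\le\ell/4$, each aligned $z$ satisfies
\[
 \sep(z_0,z)\ge\sep(Y,z)/2\ge\ell/4.
\]
The line $xY$ contains $U$, and it passes within $C\theta\sep(z_0,z)$ of both $z_0$ and $z$.
By (G1) and Markov's inequality, this occurs for $\gamma n$ validators with probability at most $C\theta$.
Thus $b/8\le C\theta+C/(bn\theta^4)$.
This is false if $\theta$ is a small multiple of $b$ and $n$ is large.

\paragraph{Step 2: service is local at scale $r$.}
\emph{For every $\Lambda\ge1$ and $\varepsilon\in(0,1/2]$, if $n$ and $r/\Delta$ are large enough, then}
\begin{equation}\label{eq:local}
 \PP\big(Y\in B(h,\Lambda r),\ d(U,Y)>\varepsilon r\big)\le\varepsilon.
\end{equation}

Take $s$ from Step 1 with $b=\gamma/16$.
We will choose $\Lambda'>\Lambda$ large and then $\theta\le\theta_0$ small.
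On the event in \eqref{eq:local}, let $x$ be at distance $\varepsilon r$ from $Y$ toward $U$.
Apply Lemma~\ref{lem:local} to $B(h,\Lambda r)$ with accuracy $\theta^2\varepsilon/(2\Lambda)$.
For large $n$ and $r/\Delta$, outside an event of probability $\varepsilon/3$, we get $\cE$ and $\delta_p(x,Y)\le\theta^2\varepsilon r$.
So there are $\gamma n$ aligned validators.
Call a location $z$ \emph{distant} if $\sep(h,z)\ge\Lambda'r$.

Suppose that at least $\gamma n/2$ aligned validators are distant.
For each of them, $\sep(Y,z)\le2\sep(h,z)$.
So the line $xY$ passes within $C(\theta+\Lambda/\Lambda')\sep(h,z)$ of both $h$ and $z$.
By (G1), this case has probability at most $C(\theta+\Lambda/\Lambda')$.

Otherwise, at least $\gamma n/2$ aligned validators are not distant, and they lie within $C\theta\Lambda'r$ of the line.
By Step 1 and $\cE$, each ball of radius $sr$ holds at most $\gamma n/8$ validators.
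So for each $z$, at most $\gamma n/4$ validators have a location $z'$ with $\sep(z,z')\le sr$.
Hence, for at least $\gamma^2n^2/8$ ordered pairs of validators, $\sep(z,z')>sr$ and the line passes within $(C\theta\Lambda'/s)\sep(z,z')$ of both.
By (G1), this case has probability at most $C\theta\Lambda'/s$.

Choosing $\Lambda'$ and then $\theta$ makes both probabilities at most $\varepsilon/3$, which proves \eqref{eq:local}.

\paragraph{Step 3: the scale $r$ is bounded below.}
By Lemma~\ref{lem:floor}, $\PP(Y\in B(h,r))\ge a/8\ge1/12$.
Step 2 with $\Lambda=1$ and $\varepsilon=1/24$ gives $\nu(B(h,2r))\ge1/24$.
Hence $r\ge r_0$ for a constant $r_0>0$.

\paragraph{Step 4: the rate.}
Apply Step 2 with $\Lambda=\dK/r_0$, so that $B(h,\Lambda r)$ contains $K$.
It gives $\PP(d(U,Y)>\varepsilon\dK)\le\varepsilon$.
Every strip $A$ of width $\varepsilon$ therefore has $\lambda(A)\le8\PP(Y\in A)\le C\varepsilon$.
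Fix $\varepsilon$ so that this is at most $\gamma/2$.
On $\cE$, no such strip holds $\gamma n$ validators.

Lemma~\ref{lem:align} now yields a constant $\theta>0$ such that, on $\cE$,
\[
 \delta_p(x,y)\ge\theta^2d(x,y)
\]
whenever $d(x,y)\le r/2$.
Since defects add along shortest paths, this holds for all $x,y\in K$.
Finally, apply Lemma~\ref{lem:local} with $t=\dK$, $b=1$, and $x=U$.
For all $\varepsilon'\in(0,1]$,
\[
 \PP\big(\delta_p(U,Y)>\varepsilon'\dK+2\Delta+C/n\big)\le C/(n\varepsilon'^2).
\]
Defects are at most $2\dK$, so integrating gives $\EE\,\delta_p(U,Y)\le C(\Delta+n^{-1/2})$.
Then $\EE\,d(U,Y)\le\theta^{-2}\EE\,\delta_p(U,Y)+\dK\,\PP(\cE^c)$, which gives (D).

Steps 1 and 2 were used finitely often with constant parameters.
The required lower bounds on $n$ and $r/\Delta$ are therefore constants.\qed

\section{The Block-Time Threshold}

In this appendix turnout is fully $\eta$-uncertain.
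Given a point $h$, write $|z|=d(z,h)$ and $V(p)=\frac1n\sum_j|p_j|^2$.
Fix a constant $\rho>0$ such that $\nu\{u:\sep(u,h)<\rho\}\le1/100$ for every $h$.

\subsection{Proof Overview}

Lemma~\ref{lem:hub} shows that validators outside a hub create a defect for those closer to its center.
Lemma~\ref{lem:outpost} shows that a deviator near a user avoids most of this defect.
Together with Lemma~\ref{lem:lead}, these facts force $\EE V=O(1/n)$ when $\Delta\le n^{-1/2}$.
At that point a single deviator breaks the hub.

\begin{lemma}\label{lem:hub}
Suppose $B(h,r)$ holds at least $5n/6$ validators of a configuration $p$.
Fix $u,y\in K$ and $R\ge\max\{r,|y|\}$, and let $g_j(u)=\ex(u,h,p_j)/2$.
Then
\begin{align}
 \delta_p(u,y)&\ge\frac\eta6\big(\ex(u,y,h)-2r\big),\label{eq:outer}\\
 \delta_p(u,y)&\ge\frac\eta n\sum_j\big(g_j(u)-3R\big)_+.\label{eq:inner}
\end{align}
\end{lemma}

\begin{proof}
Use (R3) with $x=u$.
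Let $T$ consist of the $n-m+1\ge n/3$ validators farthest from $u$.
For every set $T'$ of the same size,
\[
 \delta_p(u,y)\ge\frac\eta n\Big(\sum_{j\in T'}F_j-\sum_{j\in T}f_j\Big).
\]
At least $n/6$ members of $T$ lie in $B(h,r)$, and each of them has $F_j-f_j\ge\ex(u,y,h)-2r$.
All other terms $F_j-f_j$ are nonnegative, so taking $T'=T$ gives \eqref{eq:outer}.

Let $O=\{j:g_j(u)>3R\}$.
Since $g_j(u)\le|p_j|$, its members lie outside $B(h,r)$, so $|O|\le n/6$.
Form $T'$ from $T$ by swapping in each $j\in O\setminus T$ for a distinct $j'\in T$ located in $B(h,r)$.
Each swap contributes
\[
 F_j-f_{j'}\ge d(y,p_j)-d(y,p_{j'})\ge|p_j|-3R\ge g_j(u)-3R.
\]
Each $j\in O\cap T$ contributes $\ex(u,y,p_j)\ge2g_j(u)-2R\ge g_j(u)-3R$.
The remaining terms are nonnegative, which gives \eqref{eq:inner}.
\end{proof}

\begin{lemma}\label{lem:outpost}
There is a constant $C_2\ge1$ with the following property.
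Let $0<\varepsilon\le\rho/8$, $0<s\le2\dK$, and $\sep(u,h)\ge\rho$.
There is a set $X(u)\subseteq K\cap B(u,2\varepsilon)$ of area at least $c\varepsilon^2s$ such that, whenever $V(p)\le s^2$,
\[
 \delta_{(x,p_{-i})}(u,x)\le C_2\varepsilon s^2\qquad\text{for all $x\in X(u)$ and all $i$.}
\]
\end{lemma}

\begin{proof}
Take the part of the shortest path from $u$ to $h$ at distance between $\varepsilon/2$ and $\varepsilon$ from $u$.
Let $X(u)$ be its neighborhood in $K$ of radius $\varepsilon s/(8\dK)\le\varepsilon/4$.
Packing disjoint balls along the path gives the area bound.

Let $x\in X(u)$.
If $|z|\le\rho/2$, then $d(u,z)\ge2d(u,x)$, and the angle at $u$ between $x$ and $z$ is at most $C(s+|z|)$.
So (G4) gives $\ex(u,x,z)\le C\varepsilon(s^2+|z|^2)$.
If $|z|>\rho/2$, the same bound follows from $\ex(u,x,z)\le4\varepsilon$.
Now apply (R3), noting that the mover's own detour $\ex(u,x,x)$ is zero.
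\end{proof}

We use Lemma~\ref{lem:outpost} as follows.
Fix an equilibrium and a validator $i$ with $v_i=v$.
Call a pair $(p,u)$ \emph{exposed} for $(\varepsilon,s)$ if $V(p)\le s^2$, $\sep(u,h)\ge\rho$, and
\[
 \delta_{(x,p_{-i})}(u,p_j)\ge2C_2\varepsilon s^2\qquad\text{for all $x\in X(u)$ and $j\ne i$.}
\]
Let $i$ deviate to a uniformly random point of $K$.
For an exposed pair, she lands in $X(u)$ with probability at least $c\varepsilon^2s$, and she then leads every rival at $u$ by at least $\varepsilon s^2$.
Since $v\le1/n$,
\begin{equation}\label{eq:exposed}
 \PP\big((p,U)\text{ is exposed}\big)\cdot\varepsilon^2s\cdot\min\{1,\varepsilon s^2/\Delta\}\le C/n.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:threshold}, Part 1}

Let $\Delta\le n^{-1/2}$ and let $n$ be large.
By Theorem~\ref{thm:dichotomy} with $a=9/10$, it suffices to exclude an admissible equilibrium with $\lambda(B(h,r))\ge9/10$ and $r\le C\Delta$.
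Suppose we have one.
On $\cE$, the ball $B(h,r)$ holds at least $5n/6+1$ validators, so Lemma~\ref{lem:hub} applies before and after any single move.

\paragraph{Step 1: $\EE V\le C_3/n$ for a constant $C_3$.}
Put $s^2=2\EE V$.
We will fix a small constant $\varepsilon$ below.
Suppose for a contradiction that $ns^2$ is large in terms of $\varepsilon$.
Consider the following conditions on $(p,U)$.
\begin{enumerate}
 \item $\cE$ holds and $\sep(U,h)\ge\rho$.
 This fails with probability at most $2/100$.
 \item $s^2/4\le V\le s^2$.
 By independence $\operatorname{Var}V\le\dK^2\,\EE V/n$, so this fails with probability at most $1/100$.
 \item $\frac1n\sum_jg_j(U)^2\ge\kappa^2V/2$.
 Here $\kappa>0$ is a constant, given by (G3), such that each inequality $g_j(U)\ge\kappa|p_j|$ fails with probability at most $1/200$ given $p$.
 By Markov's inequality, the condition fails with probability at most $1/100$.
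 \item $\min_j\delta_p(U,p_j)\le3C_2\varepsilon s^2$.
\end{enumerate}
By (R2), one move changes any defect by at most $C/n\le C_2\varepsilon s^2$.
So if conditions 1 and 2 hold and condition 4 fails, then $(p,U)$ is exposed.
By \eqref{eq:exposed} and $\Delta\le n^{-1/2}$, this has probability at most
\[
 C\varepsilon^{-3}\max\{(ns)^{-1},(ns^2)^{-3/2}\}\le1/100.
\]

By Lemma~\ref{lem:floor}, with probability more than $1/10$ some validator in $B(h,r)$ has a positive share at $U$.
So this and all four conditions hold together with probability at least $1/20$.

Work on that event, and let $A_R=K\setminus B(h,R)$ for $r\le R\le\dK$.
The positive share implies $\gap_{A_R}\le\Delta$.
By \eqref{eq:inner} and condition 4,
\[
 \min\{\Delta,\gap_{A_R}\}=\gap_{A_R}\ge\frac\eta n\sum_j(g_j(U)-3R)_+-3C_2\varepsilon s^2.
\]
For $0\le g\le\dK$ we have $\int_r^{\dK}(g-3R)_+\,\mathrm dR=(g-3r)_+^2/6\ge(g^2/2-9r^2)/6$.
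Integrate over $R$ and use conditions 2 and 3.
Since the integrand $\min\{\Delta,\gap_{A_R}\}$ is always nonnegative,
\[
 \EE\int_r^{\dK}\min\{\Delta,\gap_{A_R}\}\,\mathrm dR\ge cs^2-C\varepsilon s^2-Cr^2.
\]
The constants here do not depend on $\varepsilon$, and we fix $\varepsilon$ so that $C\varepsilon\le c/2$.

On the other hand, $\int_0^{\dK}\lambda(A_R)\,\mathrm dR=\int|z|\,\mathrm d\lambda\le s$ and $\lambda(A_R)\le s^2/R^2$.
So Lemma~\ref{lem:lead} bounds the same expectation by
\[
 4\Delta s+\frac Cn\int_0^{\dK}\big(1+\log(1+ns^2/R^2)\big)\,\mathrm dR\le4\Delta s+\frac Cn\big(1+\log(1+ns^2)\big).
\]
As $r$ and $\Delta$ are at most $C/\sqrt n$, we obtain
\[
 ns^2\le C\big(1+\sqrt{ns^2}+\log(1+ns^2)\big).
\]
This is false for large $ns^2$.

\paragraph{Step 2: one deviator breaks the hub.}
Now put $s^2=4C_3/n$ and $R=\rho/12$, so that $R\ge r$ for large $n$.
By Step 1, $V\le s^2$ with probability at least $3/4$.
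In that case at most $4C_3/R^2$ validators lie outside $B(h,R)$.
By (G3) and a union bound, there is a constant $\kappa'>0$ such that, with probability at least $9/10$ over $U$, each of their locations $y$ has $\ex(U,y,h)\ge\kappa'$.
With probability at least $1/2$, these events hold together with $\cE$ and $\sep(U,h)\ge\rho$.

On this event, let $i$ move to $x\in X(U)$, for a new constant $\varepsilon\le\rho/8$.
Apply Lemma~\ref{lem:hub} to $(x,p_{-i})$.
By \eqref{eq:outer}, each rival outside $B(h,R)$ has defect at least $\eta(\kappa'-2r)/6$, which is at least a positive constant for large $n$.
For a rival inside $B(h,R)$, keep only the mover's term in \eqref{eq:inner}.
Since
\[
 \ex(U,h,x)/2\ge d(U,h)-d(U,x)\ge\rho/2,
\]
that rival has defect at least $\eta\rho/(4n)$.

Choose $\varepsilon$ so that $8C_2C_3\varepsilon\le\eta\rho/4$.
Then, for large $n$, $(p,U)$ is exposed with probability at least $1/2$, and \eqref{eq:exposed} becomes
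\[
 \min\{1,1/(n\Delta)\}\le C/\sqrt n.
\]
This fails when $n$ is large and $\Delta\le c_1/\sqrt n$ with $c_1$ small.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}, Part 2}

Let all validators be at $h$, and let one move to $x$ with $t=d(x,h)>0$.
Her quorum radius is $t$, and that of the others is $w_nt$.
Her latency at $u$ exceeds theirs by
\[
 g(u)=\ex(u,x,h)-w_nt.
\]
Where $g(u)\ge0$, her share at $u$ is $(1-\min\{1,g(u)/\Delta\})/n$.
Where $g(u)<0$, it is at most $1/n+w_nt/\Delta$.

By (G3), the set $\{g<0\}$ has mass at most $C\sqrt{w_n}$.
By (G3) again, $g\ge ct$ on a set of mass at least $1/2$ when $n$ is large.
So the move changes her total share by at most
\[
 \frac{Ct}{n^{3/2}\Delta}-\frac1{2n}\min\Big\{1,\frac{ct}\Delta\Big\}.
\]
If $ct\le\Delta$, this is negative for large $n$.
Otherwise it is negative when $\Delta\ge C_1/\sqrt n$ with $C_1$ large, because $t\le\dK$.\qed

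\section{Existence}

We use Glicksberg's theorem \cite{Gl}.
A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.
We apply it to the probability measures on $K$ with the weak topology.

For $\Delta>0$, shares are jointly continuous in $(\Delta,p)$ by dominated convergence in $\tau$.
Let $\sigma\mapsto\Delta(\sigma)>0$ be any continuous function.
Map $\sigma$ to the set of mixed best responses to $n-1$ copies of $\sigma$ at block time $\Delta(\sigma)$.
This correspondence has a fixed point $\sigma$, which is a symmetric equilibrium at block time $\Delta(\sigma)$.

\begin{lemma}\label{lem:existence}
A symmetric equilibrium exists for every $n\ge4$ and every $\Delta\ge0$.
\end{lemma}

\begin{proof}
For $\Delta>0$, take $\Delta(\cdot)$ constant.
For $\Delta=0$, take symmetric equilibria $\sigma^k$ at block times $\Delta_k\downarrow0$, and pass to a weak limit $\sigma$.

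For $y\ne y'$, each level set of $d(\cdot,y)-d(\cdot,y')$ has zero area.
So in every configuration, almost every user has a unique fastest occupied location.
Let $p^k\to p$, and evaluate $p^k$ at block time $\Delta_k$ and $p$ at block time $0$.
It follows that the law of $Y$ converges weakly, and that the share of any validator who is alone at her location in $p$ converges.

Couple the samples from $\sigma^k$ and $\sigma$ so that they converge almost surely.
Then any location that is not an atom of $\sigma$ earns at most $1/n$ against $\sigma$.
Moreover, $Y$ has law $\sigma^k$ under $\sigma^k$, so it has law $\sigma$ under $\sigma$.
Hence each atom of $\sigma$ earns exactly $1/n$, and no deviation is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 3]
Since $\nu$ has a bounded density, there is a constant $\varepsilon>0$ such that $W_1(\sigma,\nu)\ge2\varepsilon$ whenever $\sigma$ gives mass at least $2/3$ to a ball of radius $\varepsilon$.
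Decrease $c_1$ and increase $n_0$ so that $C_1(c_1+n^{-1/2})\le\varepsilon$.
Put $\Delta_0=c_1/\sqrt n$.
For $\Delta\le\Delta_0$, the claim follows from Lemma~\ref{lem:existence} and part 1.

For $\Delta_0<\Delta\le c_1$, choose a continuous $\Delta(\sigma)\in[\Delta_0,\Delta]$ that equals $\Delta$ when $W_1(\sigma,\nu)\le\varepsilon$ and equals $\Delta_0$ when $W_1(\sigma,\nu)\ge2\varepsilon$.
Let $\sigma$ be a symmetric equilibrium at block time $\Delta(\sigma)$.
If $\sigma$ satisfied (H), then $W_1(\sigma,\nu)\ge2\varepsilon$ and $\Delta(\sigma)=\Delta_0$.
But part 1 would then give $W_1(\sigma,\nu)\le\varepsilon$.
So $\sigma$ satisfies (D) by Theorem~\ref{thm:dichotomy}.
Hence $W_1(\sigma,\nu)\le\varepsilon$ and $\Delta(\sigma)=\Delta$.
\end{proof}

\end{document}
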